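# Rerouting flows under multiple edge failures using polynomial decision rules

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network design; Network resiliency; Two-stage robust optimization; Decision rules; Approximate degree

## Abstract

We study decision rules for single-commodity networks that must withstand $k$ concurrent edge failures. The networks are simple and connected, have at least five nodes, and admit unlimited capacity expansion. We first show that polynomial rules of degree $k$ are exact, while no rule of lower degree is feasible outside an explicit degenerate family of instances. This extends, and slightly corrects, a known result on affine rules. We then allow the flow balances to be violated. The smallest relative violation that rules of degree $d$ can guarantee on all robust feasible instances is $\exp(-\Theta(d^3/k^2))$, for every $d$ between a constant multiple of $\sqrt{k\ln k}$ and $k-1$. In the worst case, a tolerance $\varepsilon\le 1/2$ therefore requires, and is met by, degree $\Theta(\min\{k,\,k^{2/3}\ln^{1/3}(1/\varepsilon)\})$. On one family of networks, rules of degree $o(k^{2/3})$ are asymptotically no better than sending no flow. The upper bounds below degree $k$ concern the violation only, and not the cost of the design.

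## 1. Introduction

Power, pipeline and communication networks are expected to keep serving their customers when several links are out of service. This requires both spare capacity and a plan for using it. The reservation of such capacity was studied by Brightwell, Oriolo, and Shepherd (2001), and flows that adapt to failures by Bertsimas, Nasrabadi, and Stiller (2013). Since capacities are fixed before the failures and flows after them, the design task is a two-stage robust optimization problem.

A standard way to simplify such a problem is to prescribe the form of the second stage. Affine decision rules (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004) are the usual choice, and Poss and Raack (2013) applied them to networks with uncertain demands. They are optimal over a simplex (Bertsimas & Goyal, 2012), and Leclère (2026) recently characterized when they are exact for all right-hand sides. Where they fall short, polynomial rules are the natural next step (Bertsimas, Iancu, & Parrilo, 2011).

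The work closest to ours is that of Matthews, Gounaris, and Kevrekidis (2019), whose model we adopt. Their Proposition 1 states that affine rules are exact for one edge failure. Their Proposition 2 states that, under two mild assumptions, affine rules are infeasible for two or more. They also suggest softening the flow balances with slack variables. This leaves open which degree is needed for $k$ failures, and whether the obstruction survives when some slack is tolerated. We are not aware of earlier answers to either question.

The second question turns out to be related to *element distinctness*, the problem of deciding whether $n$ given numbers are all different. Approximating this Boolean function within a constant error takes degree $\Theta(n^{2/3})$ (Aaronson & Shi, 2004; Ambainis, 2007). For errors $3^{-n}\le\varepsilon\le1/3$, the degree is $\Theta(n^{2/3}\log^{1/3}(1/\varepsilon))$ (Sherstov, 2018; Sherstov & Thaler, 2019). We borrow several techniques from this literature and credit them where they are used. Our setting differs in that a decision rule may select any flow on the surviving edges, must scale that flow correctly however many routes survive, and must work for arbitrary networks and demands.

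Our contributions are the following. They hold for simple connected networks with at least five nodes.

1. We characterize the instances that admit a feasible rule of degree $d$, for all $1\le d<k$. The case $d=1$ identifies exactly the exceptions to Proposition 2 of Matthews et al. (2019).
2. We show that slack does not rescue rules of low degree. On a robust feasible network with $k^2+1$ nodes, every rule of degree $o(k^{2/3})$ has relative imbalance at least $1-o(1)$.
3. As our main result, we prove that the worst-case relative imbalance of the best rule of degree $d$ is $\exp(-\Theta(d^3/k^2))$ for $C\sqrt{k\ln k}\le d<k$, where $C$ is an absolute constant. The upper bound is an explicit construction for every robust feasible instance. It is independent of the size of the network and makes no claim on cost.

Section 2 defines the problem, settles exact feasibility and states the main result. Section 3 proves the lower bounds, Section 4 constructs the matching rules, and Section 5 concludes. Two analytic lemmas are proved in the appendices.

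## 2. Problem definition

Let $G=(V,E)$ be a simple connected graph with $|V|\ge5$, and let $b\in\mathbb R^V\setminus\{0\}$ be demands that sum to zero. Nodes with $b_i\neq0$ are *terminals*. A set $S\subseteq V$ is *balanced* if $b(S):=\sum_{i\in S}b_i=0$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $D_i$ for the degree of node $i$. After orienting the edges arbitrarily, let $N$ be the incidence matrix, so that $(Nf)_i$ is the net inflow at $i$.

A scenario $\xi\in\{0,1\}^E$ is identified with its set $F$ of failed edges. For an integer $k\ge1$, the uncertainty set of Matthews et al. (2019) is

$$
\Xi_k=\{F\subseteq E:\ |F|\le k,\ \text{every terminal has an incident edge outside }F\}. \tag{1}
$$

Given costs $c^u,c^f\ge0$ and pre-installed capacities $p\ge0$, the design problem is

$$
\min_{u\ge0}\ (c^u)^\top u+\max_{\xi\in\Xi_k}\ \min_{f^f,f^b}\ (c^f)^\top(f^f+f^b), \tag{2}
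$$

where the forward and backward flows are subject to

$$
0\le f^f_e,\,f^b_e\le(1-\xi_e)(u_e+p_e)\qquad\forall\,e\in E, \tag{3}
$$

$$
N(f^f-f^b)=b. \tag{4}
$$

As $u$ is unbounded, an instance is *robust feasible* exactly when every component of $G-F$ is balanced for every $F\in\Xi_k$.

Terminals of degree one can be removed by preprocessing. Let $b'$ be obtained by moving the demand of each such terminal to its neighbor, and let $\Xi_k'$ be the set (1) for $b'$. No terminal of $b'$ has degree one, and $\|b'\|_1\le\|b\|_1$. The difference $b-b'$ is served by a constant flow on edges that never fail in $\Xi_k$.

**Lemma 1.** *We have $\Xi_k\subseteq\Xi'_k$. If $b$ is robust feasible for $\Xi_k$, then $b'$ is robust feasible for $\Xi'_k$.*

**Proof.** Let $E_0$ be the set of edges incident to terminals of $b$ of degree one. Every node at which $b$ and $b'$ differ is incident to $E_0$. Hence $\Xi_k\subseteq\Xi'_k$, and $F\setminus E_0\in\Xi_k$ for all $F\in\Xi'_k$. The components of $G-(F\setminus E_0)$ are balanced for $b$, and thus for $b'$. Deleting $F\cap E_0$ only detaches nodes with $b'_i=0$. □

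A *dipole* is a pair of adjacent terminals whose demands sum to zero.

**Lemma 2.** *Suppose that the instance is robust feasible and has no terminal of degree one. If two distinct dipoles $X,X'$ are components of $G-F$ for some $F\in\Xi_k$, then no edge of $G$ joins them.*

**Proof.** Let $X'=\{i,j\}$, and suppose that an edge $e$ joins $i$ to $X$. If an edge $e'$ joined $j$ to a node outside $X\cup X'$, the scenario $(F\setminus\{e,e'\})\cup\{ij\}\in\Xi_k$ would have the unbalanced component $X\cup\{i\}$. So all neighbors of $j$ lie in $X\cup X'$. As $D_j\ge2$, one of them lies in $X$, and the argument can be repeated with $i$ and $j$ exchanged. By symmetry it also applies to both nodes of $X$. Hence $V=X\cup X'$, contradicting $|V|\ge5$. □

### 2.1. Polynomial decision rules and their limitations

A *rule of degree $d$* consists of polynomials $f^f_e(\xi),f^b_e(\xi)$ of degree at most $d$ that satisfy (3) on $\Xi_k$ for some $u\geq 0$. Its net flow is $f=f^f-f^b$. The rule is *feasible* if (4) also holds on $\Xi_k$. Since $\xi$ is binary, these polynomials include all sums of functions that each depend on at most $d$ edges. We write $\xi^S=\prod_{e\in S}\xi_e$.

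An instance is *degenerate* if the terminals of $b'$, if there are any, can be partitioned into dipoles whose two nodes have degree two and a common neighbor. In other words, all demand is local to pendant edges and pendant triangles.

**Proposition 1.** *For problem (2) under the uncertainty set (1):*

*(a) If $d\ge k$ and the instance is robust feasible, then a feasible rule of degree $d$ attains the optimal value.*

*(b) If $1\le d<k$, then a feasible rule of degree $d$ exists if and only if the instance is degenerate.*

**Proof.** The monomial $\xi^S$ equals one at $F$ exactly when $S\subseteq F$. By triangularity, the monomials with $S\in\Xi_k$ form a basis of the functions on $\Xi_k$. Part (a) is then the standard interpolation of optimal second-stage flows.

For (b), first let the instance be degenerate. The nodes of each dipole $\{i,j\}$ have no neighbor of degree one, so they are also terminals of $b$. Send $(1-\xi_{ij})|b_i|$ units along $ij$ and $\xi_{ij}|b_i|$ units through the common neighbor. By (1), this detour survives whenever $ij$ fails. Adding the constant flow for $b-b'$ gives a feasible affine rule.

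Conversely, let $f$ be the net flow of a feasible rule of degree $d<k$. The polynomials $(Nf-b)_i$ and $\xi_ef_e$ vanish on $\Xi_k$ and have degree at most $k$. Their multilinear forms therefore contain only monomials $\xi^S$ with $|S|\le k$ and $S\notin\Xi_k$. Such a set $S$ contains all edges at some terminal, so these polynomials vanish on $\Xi_{|E|}$ as well. The instance is thus robust feasible with no limit on the number of failures, and by Lemma 1 so is $b'$.

From here on, terminals refer to $b'$. We have shown that, whenever $M\subseteq E$ covers the terminals, all components of $(V,M)$ are balanced. Choose such a cover with the fewest edges. Each of its edges is the only one to cover some terminal, so its nontrivial components are stars.

Suppose that a star with center $v$ has at least two leaves. These leaves are terminals. No leaf $j$ has a neighbor outside the star, since attaching $j$ there instead would leave the rest of the star unbalanced. As $D_j\ge2$, the node $j$ is adjacent to another leaf $j'$. Replacing $vj,vj'$ by $jj'$ gives a smaller cover, unless $v$ is a terminal and has no other leaf. In that case $v$ has a neighbor $v'$ outside the star, because $|V|\ge5$. Replacing $vj,vj'$ by $jj',vv'$ shows that $\{j,j'\}$ is balanced. This forces $b'_v=0$, a contradiction.

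Hence $M$ matches the terminals into dipoles. By Lemma 2, the outside neighbors of a dipole $\{i,j\}$ of $M$ are not terminals. If $i$ and $j$ had outside neighbors $v\ne v'$, respectively, then replacing $ij$ by $iv,jv'$ would create the unbalanced component $\{i,v\}$. So $i$ and $j$ have degree two and a common neighbor. □

We remark that pendant triangles are exceptions to Proposition 2 of Matthews et al. (2019) as it is stated. If the only terminals form a dipole in a pendant triangle, then every edge can fail and some pair of edges can fail together. Both of their assumptions hold, yet the affine rule above is feasible. Their argument passes over the two edges at a terminal of degree two, which cannot fail together. Proposition 1 shows that there are no other exceptions among the graphs considered here.

### 2.2. Relaxing the flow balances

The proof of Proposition 1 relies on exact equality in (4). We now retain (3), so that failed edges still carry no flow, and define the *imbalance* of a rule as

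$$
\max_{\xi\in\Xi_k}\ \frac{\|Nf(\xi)-b\|_1}{\|b\|_1}.
$$

The numerator is the total slack needed in (4). Sending no flow has imbalance one. Let $\varepsilon(k,d)$ be the supremum, over all instances that are robust feasible for $\Xi_k$, of the least imbalance of a rule of degree $d$. By Proposition 1, $\varepsilon(k,d)=0$ for $d\ge k$. Our main result describes what happens below this threshold.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$:*

*(a) $\varepsilon(k,d)\ge1-16d/k-160d^3/k^2$ for every $d\ge1$.*

*(b) If $C\sqrt{k\ln k}\le d<k$, then*

$$
\exp(-Cd^3/k^2)\ \le\ \varepsilon(k,d)\ \le\ \exp(-cd^3/k^2).
$$

*(c) For $0<\varepsilon\le1/2$, the least $d\ge1$ with $\varepsilon(k,d)\le\varepsilon$ is, up to absolute constant factors,*

$$
\min\{k,\ k^{2/3}\ln^{1/3}(1/\varepsilon)\}.
$$

Parts (a) and (b) are proved in Sections 3 and 4, and they imply (c). Indeed, the upper bound in (c) follows from (b) and Proposition 1(a). The lower bound is trivial for bounded $k$. For large $k$, part (a) forces $d=\Omega(k^{2/3})$, so either $d\ge k$ or (b) applies.

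## 3. Lower bounds on the imbalance

Join two nodes $s,t$ by $k+1$ internally disjoint paths $P_0,\dots,P_k$ of $k$ edges each. Let $b_s=-1$ and $b_t=1$ be the only nonzero demands. Then $\Xi_k$ contains all sets of at most $k$ edges, and the instance is robust feasible. Fix a rule of degree $d$ with imbalance $\varepsilon\le1$.

### 3.1. Reduction to partitions

Let $\phi_i(\xi)$ be the net flow leaving $s$ along $P_i$. In any scenario, let $S$ consist of $s$ and the nodes that precede the first failure on each damaged path. The entries of $Nf-b$ sum to $1-\sum_{P_i\text{ intact}}\phi_i$ over $S$, and to the negative of this over $V\setminus S$. Since $\|b\|_1=2$,

$$
\Big|1-\sum_{P_i\text{ intact}}\phi_i(\xi)\Big|\le\varepsilon. \tag{5}
$$

Let $\Pi$ be a partition of $\{1,\dots,k\}$ into $|\Pi|$ blocks. Assign distinct paths, uniformly at random, to the blocks and to one extra symbol $*$. For each $j$, fail the $j$th edge of the path assigned to the block of $j$. Exactly $\tau(\Pi)=k+1-|\Pi|$ paths stay intact, and given the failures, the path $P_*$ is uniform among them. By (5), the function $Q(\Pi)=\mathbb E\,\phi_*(\xi)$ satisfies

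$$
|\tau(\Pi)Q(\Pi)-1|\le\varepsilon. \tag{6}
$$

Call a function on partitions *$n$-local* if it is a sum of functions that each depend only on the restriction of the partition to at most $n$ elements. A monomial of $\phi_i$ involves at most $d$ positions $j$. The joint law of $P_*$ and of the paths assigned to these positions depends only on the restriction of $\Pi$ to them. Hence $Q$ is $d$-local.

We next use the small-range distributions of Zhandry (2012). For a function $g$ on the partitions of a set of size $\nu$, put

$$
\hat g(x)=\sum_\Pi g(\Pi)\,x^{\nu-|\Pi|}\prod_{i=1}^{|\Pi|-1}(1-ix).
$$

For a positive integer $r$, the value $\hat g(1/r)$ is the mean of $g$ when the elements receive independent uniform labels from $\{1,\dots,r\}$ and are grouped by label. Applying this description to restrictions shows that $\deg\hat g<n$ whenever $g$ is $n$-local. Let $\Pi_0$ be the partition into singletons, and let $\Pi_{ij}$ have $\{i,j\}$ as its only other block. Then

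$$
\hat g(0)=g(\Pi_0),\qquad \hat g'(0)=\sum_{i<j}\big(g(\Pi_{ij})-g(\Pi_0)\big). \tag{7}
$$

The following version of Zhandry's interpolation argument is proved in Appendix A.

**Lemma 3.** *For each $n\ge1$ there are positive integers $r_1,\dots,r_n$ with $\sum_jr_j\le5n^3$, and reals $|w_j|\le2$, such that $q(0)=\sum_jw_jq(1/r_j)$ for all polynomials $q$ of degree less than $n$.*

### 3.2. Rules of low degree

**Proof of Proposition 2(a).** We claim that $\mathbb E[1/\tau]\le4/k+8r/k^2$ when $r$ labels are used. Condition on the labels of the first $\lceil k/2\rceil$ elements. If fewer than $k/4$ distinct labels occur, then $\tau\ge k/4$. Otherwise, each remaining element independently repeats one of them with probability $\theta\ge k/(4r)$. Then $\tau\ge1+Z$ with $Z\sim\mathrm{Bin}(\lfloor k/2\rfloor,\theta)$, and

$$
\mathbb E\frac1{1+Z}\le\frac1{(\lfloor k/2\rfloor+1)\theta}\le\frac{8r}{k^2}.
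$$

This proves the claim. By (6), $|Q|\le2/\tau$. Lemma 3 with $n=d$ now gives

$$
1-\varepsilon\le\hat Q(0)\le4\sum_{j=1}^d\Big(\frac4k+\frac{8r_j}{k^2}\Big)\le\frac{16d}k+\frac{160d^3}{k^2}.\qquad\square
$$

### 3.3. Rules of high degree

For higher degrees we take a tensor power of a dual certificate, as Sherstov and Thaler (2019) do for element distinctness. An integral representation lets us apply it to $1/\tau$, which is not a product function.

**Proof of the lower bound in Proposition 2(b).** Let $\sqrt k\le d<k$ and $\omega=d^3/k^2$. If $\omega\le1/352$, the preceding bound gives $\varepsilon\ge1-176\omega\ge e^{-352\omega}$. Otherwise, let $m=2\lceil5120\omega\rceil\le11000\omega$.

Suppose first that $m\le d/2$. Put $n=\lceil d/m\rceil\le2d/m$ and $\nu=\lfloor k/m\rfloor\ge\max\{2,k/(2m)\}$. Then $20n^3/\binom\nu2\le2560\omega/m\le1/4$. Define a signed measure $\psi$ on the partitions of a set of size $\nu$ by

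$$
\psi(g)=\binom\nu2^{-1}\Big[\sum_{j=1}^nw_jr_j\big(\hat g(1/r_j)-\hat g(0)\big)-\hat g'(0)\Big].
$$

Lemma 3, applied to $(\hat g(x)-\hat g(0))/x$, shows that $\psi$ annihilates all $n$-local functions. By (7), $\psi$ is the point mass at $\Pi_0$, minus the uniform distribution on the $\Pi_{ij}$, plus a signed measure of $\ell_1$ norm at most $20n^3/\binom\nu2\le1/4$. Hence $\|\psi\|_1\le3$. For $g_z(\Pi)=z^{\nu-|\Pi|}$ and $0\le z\le1/2$, we also get $\psi(g_z)\ge1-z-1/4\ge1/4$.

Choose $m$ disjoint groups of $\nu$ elements in $\{1,\dots,k\}$, and keep the other elements as singletons. Let $\Psi$ be the product of copies of $\psi$ on these groups. Any set of at most $d$ elements meets some group in at most $n$ elements, so $\Psi(Q)=0$. On the other hand, $1/\tau=\int_0^1z^{\tau-1}dz$, the quantity $\tau-1$ is additive over the groups, and $m$ is even. Using (6),

$$
3^m\varepsilon\ \ge\ \Psi(1/\tau-Q)\ =\ \int_0^1\psi(g_z)^m\,dz\ \ge\ \tfrac12\,4^{-m}.
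$$

Thus $\varepsilon\ge e^{-O(\omega)}$.

Suppose now that $m>d/2$. Then $d>k/149$, so $k=O(\omega)$. Let only the first edges of the paths fail, with indicators $\xi_0,\dots,\xi_k$. The polynomial $1-\sum_i(1-\xi_i)\phi_i(\xi)$ has degree at most $k$ in $k+1$ variables, so its alternating sum over $\{0,1\}^{k+1}$ is zero. It equals one at the all-ones point, and by (5) its absolute value is at most $\varepsilon$ elsewhere. Hence $\varepsilon\ge2^{-k-1}\ge e^{-O(\omega)}$. □

## 4. Construction of decision rules

We now prove the upper bound in Proposition 2(b). The demand is split into source–sink pairs, each pair is given $k+1$ edge-disjoint paths, and its flow is spread evenly over the intact ones. The resulting flow is then approximated by polynomials.

Throughout this section the instance is robust feasible. By Lemma 1 we may assume that no terminal has degree one. By taking $C$ large we may also assume that $k\ge15$.

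### 4.1. Decomposition of the demand

If every set of $k$ edges could fail, a suitable pairing would follow from the cut tree of Gomory and Hu (1961). The set (1) protects terminals from isolation, so a robust feasible instance need not have $k+1$ edge-disjoint paths between any two nodes. The next lemma shows that such paths exist once each terminal is enlarged to three nodes. We write $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1_i$ for a unit vector.

**Lemma 4.** *There are pairs $(s,t)$ of terminals and weights $\gamma_{st}>0$ such that*

$$
b=\sum\gamma_{st}(\mathbf 1_t-\mathbf 1_s),\qquad\sum\gamma_{st}=\|b\|_1/2,
$$

*and such that, for each pair, any two disjoint connected three-node sets $X_s\ni s$ and $X_t\ni t$ are joined by $k+1$ edge-disjoint paths.*

**Proof.** Call $S\subseteq V$ *admissible* if $\delta(S)\in\Xi_k$. Call it *firm* if $|\delta(S)|\le k$ and $\delta(S)$ contains fewer than half of the edges at each terminal. Both notions are invariant under complementation. Firm sets are admissible, and admissible sets are balanced.

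*Step 1. If $S$ is admissible and a terminal $i$ has at least half of its edges in $\delta(S)$, then the component of $i$ in $G-\delta(S)$ is a dipole.*

Assume $i\in S$. The set $S\setminus\{i\}$ has at most $k$ boundary edges and is unbalanced, so its cut isolates a terminal. This can only be a terminal $j\in S$ whose sole neighbor in $S$ is $i$. Since $D_j\ge2$, the node $j$ also has at least half of its edges in $\delta(S)$. The same argument gives a terminal in $S$ whose sole neighbor in $S$ is $j$, and it must be $i$. So $\{i,j\}$ is a component, and it is balanced.

Removing components of $G[A]$ from a set $A$ only removes edges from $\delta(A)$. Step 1 therefore has the following consequence.

(†) If $A$ is admissible and each terminal outside $A$ has fewer than half of its edges in $\delta(A)$, then $A$ is the disjoint union of a firm set and of dipoles that are components of $G[A]$.

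*Step 2. If $S$ and $T$ are firm, then $b(S\cap T)=0$.*

Call the components of $G-\delta(S)-\delta(T)$ *cells*. By firmness, no cell is a single terminal. Hence a union $A$ of cells is admissible whenever $|\delta(A)|\le k$, and every dipole that is a component of $G[A]$ is a cell.

By submodularity of the cut function, one of $S\cap T$ and $V\setminus(S\cup T)$, say $A$, has $|\delta(A)|\le k$. Then $b(A)=0$, which gives $b(S\cap T)=0$. Moreover, each terminal outside $A$ is separated from all of $A$ by $\delta(S)$ or by $\delta(T)$. So (†) applies, and $A$ is the disjoint union of a firm set and of dipole cells.

*Step 3. For firm $S$ and $T$, no firm set $U$ splits a dipole cell.*

Let $\mathcal X$ be the family of dipole cells split by $U$, and suppose that $X\in\mathcal X$. Each $i\in X$ has $D_i-1$ edges in $\delta(S)\cup\delta(T)$, and at most $(D_i-1)/2$ in either cut. It therefore has exactly $(D_i-1)/2\ge1$ edges in each cut, and none in both.

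Let $R\in\{S,V\setminus S\}$ contain $X$. By the preceding count, $|\delta(R\setminus X)|=|\delta(R)|$, and (†) applies to the union of cells $R\setminus X$. Step 2 gives $b((R\setminus X)\cap U)=-b(X\cap U)\ne0$. It also shows that the firm part of $R\setminus X$ contributes zero to this sum. Hence some component $Y$ of $G[R\setminus X]$ belongs to $\mathcal X$. All neighbors of $Y$ in $R\setminus Y$ lie in $X$.

The same argument for $Y$ gives a component $X'\in\mathcal X$ of $G[R\setminus Y]$. It has a neighbor in $R\setminus X'$, which must lie in $Y$. Thus $X'$ meets $X$, and $X'=X$. So all edges of $\delta(X)\setminus\delta(S)$ lead to $Y$. Exchanging $S$ and $T$ shows that the other edges of $\delta(X)$ also lead to a single member of $\mathcal X$.

As $G$ is connected, $\mathcal X$ partitions $V$, and all degrees are at most five. Write $Y=\{v,v'\}$. The set $X\cup\{v\}$ has at most $15\le k$ boundary edges. It is admissible, because $v$ has a neighbor in $X$, the node $v'$ has a neighbor outside $R$, and every other node keeps its partner. But its demand is $b_v\ne0$, a contradiction.

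*Step 4. Pairing the terminals.*

Let $\mathcal W$ be the linear span of the indicators of all firm sets and of all dipoles that no firm set splits. Then $b$ is orthogonal to $\mathcal W$, and $\mathbf 1_V\in\mathcal W$. By Steps 2 and 3, the set $A$ of Step 2 satisfies $\mathbf 1_A\in\mathcal W$. Since $\mathbf 1_{S\cap T}$ equals either $\mathbf 1_A$ or $\mathbf 1_A+\mathbf 1_S+\mathbf 1_T-\mathbf 1_V$, it also lies in $\mathcal W$. So $\mathcal W$ is closed under pointwise multiplication by indicators of firm sets, and every intersection of firm sets is balanced.

Call two nodes equivalent if no firm set separates them. Each class is an intersection of firm sets and hence balanced. Matching supply to demand within each class gives the pairs and their weights.

Finally, a minimum cut between $X_s$ and $X_t$ has two connected sides, each with at least three nodes. If it had at most $k$ edges, its sides would be admissible, and hence firm by Step 1. This is impossible, as $s$ and $t$ are equivalent. Menger's theorem gives the paths. □

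### 4.2. Polynomial building blocks

Spreading a unit of flow over $\tau$ intact paths requires an approximation of $1/\tau$ with small relative error. We obtain it from the next lemma, which is proved in Appendix B.

**Lemma 5.** *For every integer $a\ge1$ and real $\rho>0$, there are reals $\alpha_1,\dots,\alpha_a$ with $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le9^a$ such that*

$$
\Big|\sum_{j=1}^a\alpha_je^{-\rho j\tau}\Big|\le e^{-\rho a(a+1)/2}\qquad\text{for all integers }\tau\ge1.
$$

Fix an integer $K$ with $\sqrt{10k}\le K\le k$, and put

$$
\eta=e^{-K^2/(4k)}<\tfrac12,\qquad\beta=e^{-K^3/(120k^2)}.
$$

Up to constants, part (a) below is the small-error approximation of OR by Buhrman, Cleve, de Wolf, and Zalka (1999). Part (b) follows the strategy of Sherstov (2018), which is to expand a function into conjunctions of small total weight and approximate each conjunction.

**Lemma 6.** *(a) There is a univariate polynomial $\Lambda$ of degree at most $12K$ with $\Lambda(0)=1$ and $|\Lambda(w)|\le2\eta^2$ for $w=1,\dots,k$.*

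*(b) There is a function $h$ with $|\tau h(\tau)-1|\le\beta$ for all integers $\tau\ge1$, and with the following property. Given any $k+1$ edge-disjoint paths, let $\tau(\xi)$ count the intact ones. Then some polynomial $H$ of degree at most $13K$ satisfies $|H(\xi)-h(\tau(\xi))|\le\eta$ on $\Xi_k$.*

**Proof.** (a) Apply Lemma 5 with $a=K$ and $\rho=1/k$, and let $\theta_j=1-e^{-\rho j}\le K/k$. Define

$$
\Lambda(w)=\sum_j\alpha_j\sum_{i=0}^{12K}\binom wi(-\theta_j)^i.
$$

Then $\Lambda(0)=1$. The inner sum truncates the binomial expansion of $e^{-\rho jw}$. For $w\le k$, the omitted term of index $i$ has absolute value at most $(eK/i)^i\le4^{-i}$. Hence $|\Lambda(w)|\le\eta^2+9^K4^{-12K}\le2\eta^2$ for $w=1,\dots,k$.

(b) Apply Lemma 5 with $a=\lfloor K^2/(10k)\rfloor$ and $\rho=K/(6ka)$, and define

$$
h(\tau)=\sum_j\alpha_j\int_0^{\rho j}e^{-\lambda\tau}\,d\lambda. \tag{8}
$$

Then $1-\tau h(\tau)=\sum_j\alpha_je^{-\rho j\tau}$, whose absolute value is at most $e^{-K(a+1)/(12k)}\le\beta$.

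Fix $0\le\lambda\le K/(6k)$, and let $\theta=1-e^{-\lambda}\le K/(6k)$. Let $L$ consist of the first failed edge of each damaged path. Since $\tau=k+1-|L|$, the binomial theorem gives

$$
e^{-\lambda\tau}=\sum_{S\subseteq L}\theta^{|S|}(1-\theta)^{k+1-|S|}.
$$

Let $S$ range over the sets of path edges with at most one edge on each path. Let the linear function $w_S(\xi)$ count the failed edges that precede a member of $S$ on its path. Then $S\subseteq L$ exactly when $\xi^S=1$ and $w_S(\xi)=0$. We approximate $e^{-\lambda\tau}$ by

$$
\sum_{|S|\le K}\theta^{|S|}(1-\theta)^{k+1-|S|}\,\xi^S\Lambda(w_S(\xi)), \tag{9}
$$

which has degree at most $13K$. In any scenario, at most $\binom ki$ sets of size $i$ have $\xi^S=1$. The error of (9) is therefore at most

$$
2\eta^2+\Pr[\mathrm{Bin}(k,\theta)>K]\le2\eta^2+(ek\theta/K)^K\le2\eta^2+2^{-K}\le3\eta^2.
$$

Substituting (9) into (8) gives $H$. Its error is at most $9^a\cdot\frac16\cdot3\eta^2\le\eta$, since $9^a\le1/\eta$. □

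### 4.3. Full decision rule

**Proof of the upper bound in Proposition 2(b).** Set $K=\lfloor d/38\rfloor$. For $C$ large enough, $K\ge10\sqrt{k\ln k}$. Fix an ordering of $E$ and, for each dipole $X$, a neighbor $z(X)\notin X$. We first define a reference flow $g(\xi)$, without regard to its degree, by the following procedure.

1. For each terminal $i$, find the first surviving edge $ij$ at $i$, and then the first surviving edge in $\delta(\{i,j\})$.
   - If the second edge exists, let $X_i=Y_i$ be the three nodes spanned by the two edges, and let $\pi_i=i$.
   - Otherwise, $X=\{i,j\}$ is a component of $G-F$ and hence a dipole. Let $\pi_i=z(X)$, $Y_i=\{\pi_i\}$ and $X_i=X\cup Y_i$.

   This search has at most $(k+1)^2$ outcomes for each terminal.

2. Serve each dipole that is a component of $G-F$ along its own edge.

3. For each pair $(s,t)$ of Lemma 4, route as follows. All paths are fixed in advance for each pair of outcomes.
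   - If $X_s\cap X_t\ne\emptyset$, send $\gamma_{st}$ units from $\pi_s$ to $\pi_t$ along a path formed by the surviving edges found in Step 1.
   - Otherwise, take $k+1$ edge-disjoint paths from $X_s$ to $X_t$ whose interiors avoid both sets. If $\tau$ of them are intact, send $\gamma_{st}h(\tau)$ units along each intact one, extended to a path from $\pi_s$ to $\pi_t$ by the edges found in Step 1.

Step 3 is well defined. In the first case, suppose that a common node lies in a dipole that has been cut off. By Lemma 2, both $s$ and $t$ lie in that dipole, so $Y_s=Y_t$. Otherwise the common node lies in $Y_s\cap Y_t$. Either way the required path exists. In the second case, an intact path cannot leave a component of $G-F$, so it starts in $Y_s$ and ends in $Y_t$.

The flow $g$ uses no failed edge. If $\tau h(\tau)$ were exactly one, Step 3 would serve the demand $\sum_ib_i\mathbf 1_{\pi_i}$. The two terms of each cut-off dipole cancel in this sum, and Step 2 serves precisely those terminals. Lemmas 4 and 6(b) thus give

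$$
\|Ng-b\|_1\le2\beta\sum\gamma_{st}=\beta\|b\|_1. \tag{10}
$$

We now turn $g$ into a polynomial. Summing over the outcomes, and pairs of outcomes, that occur in some scenario writes $g$ as a sum of terms

$$
\gamma\,I(\xi)\,\chi_P\qquad\text{and}\qquad\gamma\,I(\xi)\,h(\tau(\xi))\,\chi_P.
$$

Here $\chi_P$ is the unit flow on a fixed path, and the weights $\gamma\geq0$ total at most $(k+1)^5\|b\|_1$. Each $I$ indicates that all edges of a fixed set $F_0$ fail and all edges of a fixed set $M_0$ survive, where $|F_0|\le k$.

Let $\tilde g$ be obtained by replacing each $h(\tau(\xi))$ by its polynomial $H$, and each $I$ by

$$
\tilde I(\xi)=\Lambda\Big(|F_0|-\sum_{e\in F_0}\xi_e\Big)\,\Lambda\Big(\sum_{e\in M_0}\xi_e\Big).
$$

On $\Xi_k$ we have $|\tilde I|\le1$, $|\tilde I-I|\le\eta$ and $|h|\le2$. So the coefficient of each term changes by at most $3\eta\gamma$. With $\bar u=\max_{e\in E,\,\xi\in\Xi_k}|\tilde g_e(\xi)|$, define

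$$
f^f_e=(1-\xi_e)(\tilde g_e+\bar u),\qquad f^b_e=(1-\xi_e)\bar u,\qquad u_e=2\bar u.
$$

These polynomials satisfy (3) and have degree at most $37K+1\le d$.

Since $g$ vanishes on failed edges, $f-g$ is obtained from $\tilde g-g$ by setting the failed coordinates to zero. Doing this to a unit path flow leaves at most $k+1$ subpaths, whose net inflows have $\ell_1$ norm at most $2(k+1)$. Together with (10), the imbalance is at most

$$
\beta+6(k+1)^6\eta\ \le\ \beta+k^7\eta\ \le\ \beta(1+k^{-5})\ \le\ \beta^{1/2}.
$$

Here we used $k\ge15$, then $\eta^{1/2}\le\min\{k^{-12},\beta\}$, and finally $K^3\ge240$. As $K\ge d/76$, we have $\beta^{1/2}\le\exp(-cd^3/k^2)$ for an absolute constant $c>0$. □

## 5. Conclusions

We determined the degree that polynomial decision rules need in order to reroute a single commodity after $k$ edge failures, on simple connected networks with at least five nodes. With exact flow balances, degree $k$ is necessary and sufficient on every robust feasible instance that is not degenerate. With a relative tolerance $\varepsilon\le1/2$, the worst-case degree is $\Theta(\min\{k,k^{2/3}\ln^{1/3}(1/\varepsilon)\})$. A constant amount of slack thus saves a factor of order $k^{1/3}$ in the degree, and in the worst case no more.

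The rules of Section 4 carry no cost guarantee and may have very many monomials, so we do not propose them as a computational method. It remains open whether degree $o(k)$ can always achieve a small imbalance together with a nearly optimal cost.

## Appendix A. Interpolation at reciprocals of integers

**Proof of Lemma 3.** Let $\mu=2n^3$ and $r_j=\lceil\mu/j^2\rceil+n-j$. Then $r_j\le\mu/j^2+n$, so $\sum_jr_j\le5n^3$. Also, $|r_i-r_j|\ge|\mu/i^2-\mu/j^2|$. Lagrange interpolation gives the required identity with $w_j=\prod_{i\ne j}r_j/(r_j-r_i)$. Hence

$$
|w_j|\le\Big(1+\frac{nj^2}\mu\Big)^{n}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\le e^{j^2/(2n)}\,\frac{2(n!)^2}{(n-j)!\,(n+j)!}.
$$

The last fraction equals $2\prod_{l=1}^j\big(1-\frac j{n+l}\big)\le2e^{-j^2/(2n)}$, so $|w_j|\le2$. □

## Appendix B. Exponential sums

The proof uses a finite Blaschke product, a classical device in approximation by exponentials.

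**Proof of Lemma 5.** Let $z_j=e^{-\rho j}$, and put

$$
B(x)=\prod_{j=1}^a\frac{z_j-x}{1-z_jx}=\sum_{\tau\ge0}B_\tau x^\tau,\qquad B_0=e^{-\rho a(a+1)/2}.
$$

Since $|B|\le1$ on the unit disc, F. Wiener's inequality gives $|B_\tau|\le1-B_0^2$ for all $\tau\ge1$. To see this, average $B(\zeta x)$ over the $\tau$th roots of unity $\zeta$, and apply the Schwarz–Pick lemma to the resulting function of $x^\tau$.

The function $\Phi=(1-B_0B)/(1-B_0^2)$ has simple poles at the points $1/z_j$. It vanishes at infinity, because $B(\infty)=1/B_0$. Hence $\Phi(x)=\sum_j\alpha_j/(1-z_jx)$ for real $\alpha_j$. Comparing Taylor coefficients gives $\sum_j\alpha_j=1$ and, for $\tau\ge1$,

$$
\Big|\sum_j\alpha_jz_j^\tau\Big|=\frac{B_0|B_\tau|}{1-B_0^2}\le B_0.
$$

Computing residues, and using the concavity of $x\mapsto1-e^{-\rho x}$, we find

$$
|\alpha_j|=\frac{1-z_j^2}{1-B_0^2}\prod_{i\ne j}\frac{z_i(1-z_iz_j)}{|z_i-z_j|}\le\prod_{i\ne j}\frac{1-e^{-\rho(i+j)}}{1-e^{-\rho|i-j|}}\le\prod_{i\ne j}\frac{i+j}{|i-j|}=\frac{(a+j)!}{2\,j!\,j!\,(a-j)!}.
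$$

By the multinomial theorem this is at most $3^{a+j}/2$. Summing over $j$ gives $\sum_j|\alpha_j|\le9^a$. □

## References

Aaronson, S., & Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM, 51*(4), 595–605.

Ambainis, A. (2007). Quantum walk algorithm for element distinctness. *SIAM Journal on Computing, 37*(1), 210–239.

Ben-Tal, A., Goryashko, A., Guslitzer, E., & Nemirovski, A. (2004). Adjustable robust solutions of uncertain linear programs. *Mathematical Programming, 99*(2), 351–376.

Bertsimas, D., & Goyal, V. (2012). On the power and limitations of affine policies in two-stage adaptive optimization. *Mathematical Programming, 134*(2), 491–531.

Bertsimas, D., Iancu, D. A., & Parrilo, P. A. (2011). A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Transactions on Automatic Control, 56*(12), 2809–2824.

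Bertsimas, D., Nasrabadi, E., & Stiller, S. (2013). Robust and adaptive network flows. *Operations Research, 61*(5), 1218–1242.

Brightwell, G., Oriolo, G., & Shepherd, F. B. (2001). Reserving resilient capacity in a network. *SIAM Journal on Discrete Mathematics, 14*(4), 524–539.

Buhrman, H., Cleve, R., de Wolf, R., & Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. In *Proceedings of the 40th IEEE Symposium on Foundations of Computer Science* (pp. 358–368).

Gomory, R. E., & Hu, T. C. (1961). Multi-terminal network flows. *Journal of the Society for Industrial and Applied Mathematics, 9*(4), 551–570.

Leclère, V. (2026). When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Matthews, L. R., Gounaris, C. E., & Kevrekidis, I. G. (2019). Designing networks with resiliency to edge failures using two-stage robust optimization. *European Journal of Operational Research, 279*, 704–720.

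Poss, M., & Raack, C. (2013). Affine recourse for the robust network design problem: Between static and dynamic routing. *Networks, 61*(2), 180–198.

Sherstov, A. A. (2018). Algorithmic polynomials. arXiv:1801.04607.

Sherstov, A. A., & Thaler, J. (2019). Vanishing-error approximate degree and QMA complexity. arXiv:1909.07498.

Zhandry, M. (2012). How to construct quantum random functions. In *Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science* (pp. 679–687).
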